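# On Removing Case Distinctions from Most General Solutions of Real Parametric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi(\bar x,\bar y)$ be a satisfiable conjunction of literals over the ordered field of reals, with unknowns $\bar x$ and parameters $\bar y$. Sofronie-Stokkermans turns a particular solution of $\exists\bar x\,\phi$ into a most general one by an if-then-else test on the unknowns. We determine when continuous operations can replace this test, while semialgebraic functions of the parameters and case distinctions on them remain available. If the operations are all continuous semialgebraic functions, a most general solution exists exactly when every nonempty set $\{\bar a\mid\phi(\bar a,\bar b)\}$ is contractible. If they are all continuous functions, the condition is that these sets are aspherical. In both settings we determine the unification type of every constraint. We also exhibit one polynomial equation that has no minimal complete set of solutions over any extension of the ring signature by continuous functions. Finally, the existence of a most general solution is undecidable for every continuous signature containing linear arithmetic and $\max$.

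## 1 Introduction

A most general solution describes all solutions of a constraint by one substitution. For problems
$$\exists x_1\dots\exists x_n\ \phi(x_1,\dots,x_n,y_1,\dots,y_m) \tag{1}$$
with parameters $\bar y$, Sofronie-Stokkermans [18, Theorem 3] showed, for a class of theories with quantifier elimination, that a particular solution $\bar t$ yields the most general solution
$$\sigma(x_i)=\mathsf{if}\ \phi(\bar x,\bar y)\ \mathsf{then}\ x_i\ \mathsf{else}\ t_i. \tag{2}$$
This extends a theorem of Burris on discriminator varieties [6].

Two kinds of case distinction occur in (2). Those inside $t_i$ need only inspect the parameters. The outer one inspects the unknowns, and usually makes $\sigma$ discontinuous in them. It can sometimes be avoided. For instance, the constraint $x\ge y_1\wedge x\ge y_2$, a running example in [18], has the most general solution $\max(x,y_1,y_2)$. We study two questions over the reals:

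- (i) For which constraints can continuous operations replace the outer test?
- (ii) Can these constraints be recognized by an algorithm?

The closest earlier work concerns Łukasiewicz logic, where solutions are piecewise linear maps into a polyhedron. Marra and Spada [13] used the universal cover of the boundary of a square to show that this polyhedron has no minimal complete set of solutions. Abbadini and Spada [1] proved the same for any bound $k\ge2$ on the number of variables. For polynomial terms, Burris and Lawrence [7] showed that finite complete sets need not exist. These results give counterexamples for fixed signatures. Smale [17] gave topological lower bounds on branching, for the different task of computing one solution.

Contractibility appears in the work of Cabrer and Mundici [8] on retracts of cubes. Retractions correspond to *reproductive* solutions, for which contractibility is plainly necessary. A most general solution, however, need not be reproductive or have a continuous right inverse. For example, over the signature of all continuous functions, $(\cos u,\sin u)$ is a most general solution of $x_1^2+x_2^2\approx1$.

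Our main observation is that a continuous most general solution with $N$ variables forces the homology of the *loop space* of the solution set to vanish above degree $2N$. By an argument of Serre [16], this is possible only if the set is aspherical, that is, has no higher homotopy groups. The covering argument of [13] corresponds to the part of our proof that deals with the fundamental group.

We prove the following results, which to our knowledge are new.

- Allow semialgebraic functions of the parameters and case distinctions on them. Over the continuous functions definable in an o-minimal expansion of the real field, (1) has a most general solution iff each nonempty solution set is locally closed and contractible. Over all continuous functions, "contractible" becomes "aspherical". In both settings we determine the unification type of every problem, and all four types occur (Theorems 1 and 3).
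- The equation $\det X\approx1$ for a $3\times3$ matrix has no minimal complete set of solutions over *any* continuous signature containing the ring operations (Theorem 2).
- For *every* continuous signature containing linear arithmetic and $\max$, the answer to (ii) is negative, even without parameters (Theorem 4).

*Structure of the paper.* Section 2 fixes terminology. Section 3 introduces the signatures and some constructions with them. Section 4 treats constraints without parameters, and Section 5 adds parameters. Section 6 proves undecidability, and Section 7 concludes.

## 2 Preliminaries

*Notation.* We write $I=[0,1]$. A *rational polyhedron* is a finite union of simplices with rational vertices, so it is compact. Semialgebraic and definable sets may be defined using real constants.

### 2.1 Solutions and unification types

A *continuous signature* $\Sigma$ is a set of total continuous functions $\mathbb R^k\to\mathbb R$, $k\ge0$, containing the constant $0$. A *$\Sigma$-map* is a map $\mathbb R^k\to\mathbb R^n$ given by $n$ $\Sigma$-terms.

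Let $\phi(\bar x)$ have no parameters and define $S\subseteq\mathbb R^n$. A *solution* of $\phi$, or of $S$, is a $\Sigma$-map $\sigma:\mathbb R^k\to S$, for any $k\geq 0$. If $k=0$, it is *ground* and we identify it with a point. We write $\mu\preceq\sigma$, and call $\mu$ an *instance* of $\sigma$, if $\mu=\sigma\circ\delta$ for a $\Sigma$-map $\delta$. A solution $\sigma$ is

- *most general* if every solution is an instance of it;
- *maximal* if $\sigma\preceq\tau$ implies $\tau\preceq\sigma$ for all solutions $\tau$;
- *reproductive* if it is a retraction $\mathbb R^n\to S$.

A reproductive solution $\sigma$ is most general, since $\mu=\sigma\circ\mu$ for every solution $\mu$.

A set of solutions is *complete* if every solution is an instance of a member, and *minimal complete* if in addition its members are pairwise incomparable. Such a set exists iff every solution is an instance of a maximal one. A solvable problem is *unitary*, *finitary* or *infinitary* if it has a minimal complete set with one, finitely many (at least two), or infinitely many members. Otherwise it has *type zero* [4].

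**Remark 1.** As is customary, we compare substitutions on the unknowns only, and all statements about types refer to this preorder (cf. [3]). In [18] substitutions are compared on all variables. A most general solution in that sense is one in ours, so our nonexistence results for most general solutions carry over. Reproductive solutions are most general in both senses.

The following criterion is standard (cf. [2]).

**Lemma 1.** *Let $p$ be a ground solution and $U_p$ the set of solutions $\sigma$ with $p\preceq\sigma$. Suppose that any two members of $U_p$ are instances of a common solution. If $U_p$ has no greatest element, the problem has type zero.*

*Proof:* Suppose $\sigma\in U_p$ is maximal. For $\tau\in U_p$ choose a solution $\rho$ above both. Then $\tau\preceq\rho\preceq\sigma$, so $\sigma$ is greatest. Hence $p$ is an instance of no maximal solution. □

### 2.2 Semialgebraic sets

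A space is *aspherical* if it is path-connected and $\pi_j=0$ for all $j\ge2$. A subset of $\mathbb R^n$ is *locally closed* if it is the intersection of an open and a closed set, or equivalently if it is locally compact. Sets defined by conjunctions of literals, and their connected components, are always locally closed.

We use basic algebraic topology [11, 19] and the following facts.

**(F1)** A semialgebraic set is semialgebraically homeomorphic to a union of open simplices of a finite simplicial complex, and a given point may be made a vertex. It has finitely many components, which are semialgebraic and path-connected. It can be partitioned into finitely many *cells*, each semialgebraically homeomorphic to some $\mathbb R^d$ [5, Chapters 2 and 9].

**(F2)** For a nonempty semialgebraic set $C$ there are a rational polyhedron $L$ and a semialgebraic embedding $\iota:L\to C$ such that $C$ has a semialgebraic strong deformation retraction onto $\iota(L)$. To see this, subdivide the complex in (F1) barycentrically and take the subcomplex spanned by the vertices lying in $C$. Shrink the barycentric coordinates of the other vertices to zero and renormalize.

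**(F3)** A closed semialgebraic subset of $\mathbb R^n$ is a semialgebraic retract of an open semialgebraic neighbourhood [9].

**(F4)** (Hardt's theorem [5, Theorem 9.3.2].) Let $(S_b)_{b\in B}$ be a semialgebraic family of subsets of $\mathbb R^n$. There are a finite semialgebraic partition $B=\bigsqcup_i B_i$, members $F_i$ of the family, and semialgebraic homeomorphisms $(b,a)\mapsto(b,h_b(a))$ of each $B_i\times\mathbb R^n$ onto itself, such that $h_b(F_i)=S_b$ for $b\in B_i$.

## 3 Continuous operations

We use the following signatures.

- $\Sigma_{\rm lin}$ consists of $0$, $1$, $+$, multiplication by each rational, and $\max$. Its terms define exactly the continuous piecewise affine functions with finitely many pieces and rational coefficients [14].
- For an expansion $\mathcal R$ of the real field, $C(\mathcal R)$ consists of all total continuous functions definable in $\mathcal R$. The extreme cases are $\Sigma_{\rm sa}$, the continuous semialgebraic functions, and $\Sigma_{\rm c}$, all continuous functions.

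A continuous signature is *tame* if it is contained in $C(\mathcal R)$ for some o-minimal $\mathcal R$. Fibres of $\Sigma$-maps then have finitely many path components [10].

**Remark 2.** Adding any discontinuous semialgebraic function $g$ to $\Sigma_{\rm sa}$ makes if-then-else a term. Indeed, curve selection gives $\varepsilon>0$ and a continuous semialgebraic $\gamma:I\to\mathbb R^k$ with $|g(\gamma(t))-g(\gamma(0))|>\varepsilon$ for $t>0$. Extend $\gamma$ constantly on both sides of $I$. Then $\min(1,|g(\gamma(t))-g(\gamma(0))|/\varepsilon)$ is the characteristic function of $t>0$.

The first construction provides reproductive solutions. Results of this kind are classical; see [8] for integer coefficients.

**Lemma 2.** *(a) A contractible rational polyhedron $P\subseteq\mathbb R^n$ is the image of a retraction of $\mathbb R^n$ that is a $\Sigma_{\rm lin}$-map.*

*(b) A closed contractible semialgebraic set $C\subseteq\mathbb R^n$ is the image of a retraction of $\mathbb R^n$ that is a $\Sigma_{\rm sa}$-map.*

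*Proof:* (a) Take a rational cube $Q\supseteq P$, rationally triangulated with $P$ as a subcomplex. Since $P$ is contractible, its identity map extends, simplex by simplex, to a continuous map $Q\to P$. Relative simplicial approximation [22] replaces it by a map that is still the identity on $P$ and is simplicial on an iterated barycentric subdivision of $Q$ relative to $P$. All vertices are rational. Compose this map with the coordinatewise truncation $\mathbb R^n\to Q$.

(b) The polyhedron $L$ in (F2) is contractible. If $r$ is a retraction onto $L$ as in (a) and $v\in L$, then $r((1-t)x+tv)$ contracts $L$ semialgebraically. Hence there is a continuous semialgebraic $H:C\times I\to C$ with $H(x,0)=x$ and $H(x,1)=p$ for a fixed $p$.

Let $\rho:V\to C$ be a retraction as in (F3), and $Z=\mathbb R^n\setminus V$. If $Z=\emptyset$ we are done. Otherwise put
$$\lambda(x)=\min\Big(1,\frac{2\,d(x,C)}{d(x,C)+d(x,Z)}\Big).$$
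This function is $0$ on $C$ and $1$ on a neighbourhood of $Z$. The required retraction is $H(\rho(x),\lambda(x))$ on $V$ and $p$ on $Z$. □

The next construction joins two solutions without a test.

**Lemma 3.** *Let $\Sigma\supseteq\Sigma_{\rm lin}$ and let $p$ be a ground solution. Any $\sigma,\tau\in U_p$ are instances of a common solution.*

*Proof:* After translating the arguments by ground terms, we may assume $\sigma(0)=\tau(0)=p$. For $s\ge0$ let $[u]_s$ be obtained by truncating each coordinate of $u$ to $[-s,s]$. Put
$$\rho(t,u,v)=\sigma([u]_{\max(t,0)})+\tau([v]_{\max(-t,0)})-p.$$
This equals $\sigma([u]_t)$ for $t\ge0$ and $\tau([v]_{-t})$ for $t\le0$, so it is a solution. Moreover $\sigma(u)=\rho(\|u\|_\infty,u,0)$ and $\tau(v)=\rho(-\|v\|_\infty,0,v)$. □

## 4 Most general solutions without if-then-else

### 4.1 Obstructions

**Definition 1.** A *loop family* at $p\in C$ is a continuous map $g:K\times I\to C$, where $K$ is a nonempty finite simplicial complex and $g(K\times\{0,1\})=\{p\}$. Homotopies of loop families are relative to $K\times\{0,1\}$. A continuous map $f:\mathbb R^N\to C$ *captures loops* at $p$ if every loop family at $p$ is homotopic to $f\circ h$ for some continuous $h:K\times I\to\mathbb R^N$.

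**Lemma 4.** *Let $C$ be a connected semialgebraic set, and let $f:\mathbb R^N\to C$ capture loops at $p$. Then $C$ is aspherical. If $f^{-1}(p)$ has finitely many path components, then $C$ is contractible.*

*Proof:* Let $\Omega C$ be the space of loops at $p$.

*Step 1: the homology of $\Omega C$ vanishes above degree $2N$.* Let $V$ be the open star of $p$ in a triangulation of $C$ as in (F1). Straight segments give paths $c_q$ in $C$ from $q\in V$ to $p$. They depend continuously on $q$, and $c_p$ is constant. The set $W=f^{-1}(V)$ is open in $\mathbb R^N$. Define a continuous map
$$\Lambda:W\times W\to\Omega C$$
as follows. The loop $\Lambda(a,b)$ runs along $c_{f(a)}$ backwards, then along $t\mapsto f((1-t)a+tb)$, and then along $c_{f(b)}$.

Let $\gamma:K\to\Omega C$ be continuous, with $K$ a finite complex. As a loop family, $\gamma$ is homotopic to some $f\circ h$. The points $a(k)=h(k,0)$ and $b(k)=h(k,1)$ lie in $f^{-1}(p)$. The linear homotopy in $\mathbb R^N$ from $h(k,t)$ to $(1-t)a(k)+tb(k)$ is stationary for $t=0,1$. Composing it with $f$, and inserting constant paths at both ends, shows that
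$$\gamma\simeq\Lambda\circ(a,b). \tag{3}$$

Every singular homology class of $\Omega C$ is the image of a class of a finite complex. By (3), $\Lambda$ is therefore surjective on homology, with any coefficients. The open subset $W\times W$ of $\mathbb R^{2N}$ has no homology above degree $2N$, so neither has $\Omega C$.

*Step 2: $C$ is aspherical.* This step is Serre's argument [16]. Let $\tilde C$ be the universal cover and $\mathbb F$ a field. By (F2), $\tilde C$ is homotopy equivalent to a finite-dimensional complex. The space $\Omega\tilde C$ is homeomorphic to the path component of the constant loop in $\Omega C$. So there are largest integers $r,s$ with
$$H_r(\tilde C;\mathbb F)\ne0,\qquad H_s(\Omega\tilde C;\mathbb F)\ne0.$$
The spectral sequence of the path fibration over $\tilde C$ has
$$E^2_{i,j}=H_i(\tilde C;\mathbb F)\otimes H_j(\Omega\tilde C;\mathbb F).$$
The term $E^2_{r,s}$ is nonzero. Differentials leaving it end in rows above $s$, and those entering it start in columns beyond $r$. It therefore survives. As the path space is contractible, $r=s=0$.

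Thus the reduced homology of $\tilde C$ vanishes over every field, and hence over $\mathbb Z$ [11, Corollary 3A.7]. By the Hurewicz and Whitehead theorems, $\tilde C$ is contractible.

*Step 3: the fundamental group.* Take $K$ to be a point in (3). Every element of $\pi_1(C,p)$ is represented by some $\Lambda(a,b)$ with $a,b\in f^{-1}(p)$. Its class depends only on the path components of $a$ and $b$ in $f^{-1}(p)$. If there are finitely many of these, $\pi_1(C)$ is finite. Since $C$ has the homotopy type of a finite complex, the Euler characteristics satisfy
$$1=\chi(\tilde C)=|\pi_1(C)|\cdot\chi(C).$$
So $\pi_1(C)$ is trivial and $C=\tilde C$ is contractible. □

To apply Lemma 4 we need enough solutions. Piecewise linear ones suffice.

**Lemma 5.** *Let $v$ be a vertex of a rationally triangulated polyhedron $L$. Every loop family $g:K\times I\to L$ at $v$ is homotopic to $\tau\circ e$, where $e$ is continuous and $\tau:\mathbb R^d\to L$ is a $\Sigma_{\rm lin}$-map that takes the value $v$ at a rational point.*

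*Proof:* Let $e:K\times I\to M$ collapse $K\times\{0\}$ to a point. Then $M$ is the cone on $K$, a contractible finite complex, and $g=g_0\circ e$ for a continuous $g_0:M\to L$.

After subdividing $M$, choose a simplicial approximation $g_1$ of $g_0$. The point $g_1(x)$ lies in the smallest closed simplex containing $g_0(x)$. So the linear homotopy from $g_0$ to $g_1$ stays in $L$ and is stationary wherever $g_0=v$.

Realize $M$ in some $\mathbb R^d$ with the unit vectors as its vertices. Then $g_1$ is the restriction of a linear map $A$ with rational coefficients. Let $r:\mathbb R^d\to M$ be given by Lemma 2(a), and put $\tau=A\circ r$. We have $\tau\circ e=g_1\circ e$, and $\tau$ sends the apex of the cone to $v$. □

The last obstruction is needed only for formulae other than conjunctions of literals.

**Lemma 6.** *Let $\Sigma=C(\mathcal R)$ and let $C$ be a semialgebraic set that is not locally closed. There is $p\in C$ such that for every $\Sigma$-map $f:\mathbb R^N\to C$, some $\Sigma$-map $\gamma:\mathbb R\to C$ with $\gamma(0)=p$ is not an instance of $f$.*

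*Proof:* The statement is invariant under semialgebraic homeomorphisms, so let $C$ be a union of open simplices of a finite complex. The set $\overline C\setminus C$ is not closed. Hence some open simplex $s_1\subseteq\overline C\setminus C$ has an open face $s_0\subseteq C$. Also $s_1$ is a face of an open simplex $s_2\subseteq C$. Choose $p\in s_0$, $q\in s_1$ and $r\in s_2$.

For $0<t\le1/3$, the point $q_t=p+t(q-p)$ lies in $s_1$, and so outside $C$. Therefore
$$m(t)=\min_{\|w\|\le1}\|f(w/t)-q_t\|$$
is positive. It is also continuous and definable. Put
$$\gamma(t)=q_t+\min\Big(t,\frac{m(t)}{2\|r-p\|}\Big)(r-p)\ \in s_2 .$$
Extend $\gamma$ by $p$ for $t\le0$ and by $\gamma(1/3)$ for $t\ge1/3$. This is a $\Sigma$-map into $C$.

For $0<t\le 1/3$ we have $\|\gamma(t)-q_t\|<m(t)$, so $f(u)=\gamma(t)$ implies $\|u\|>1/t$. Thus no $\delta$ with $\gamma=f\circ\delta$ is continuous at $0$. □

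### 4.2 Classification

We consider two settings.

**(A)** $\Sigma=C(\mathcal R)$ for an expansion $\mathcal R$ of the real field, and $S$ is semialgebraic.

**(B)** $\Sigma$ is any continuous signature containing $\Sigma_{\rm lin}$, and $S$ is a rational polyhedron.

**Theorem 1.** *Assume (A) or (B), and let $S$ have $c\ge1$ connected components.*

*(i) If some component is not locally closed or not aspherical, the problem has type zero.*

*(ii) If $\Sigma$ is tame and some component is not contractible, the problem has type zero.*

*(iii) If all components are locally closed and contractible, there is a minimal complete set of $c$ solutions. If $S$ is closed and contractible, there is a reproductive solution.*

*(iv) If $\Sigma=\Sigma_{\rm c}$ and all components are locally closed and aspherical, there is a minimal complete set of $c$ solutions.*

*Proof:* The image of a solution lies in a single component, and comparable solutions have the same component.

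(i), (ii). Let $C$ be a component as in the hypothesis. By Lemmas 1 and 3, it suffices to find a ground solution $p\in C$ such that $U_p$ has no greatest element. If $C$ is not locally closed, we are in setting (A), and Lemma 6 provides $p$.

Otherwise take $\iota:L\to C$ from (F2) in setting (A), and take $L=C$ and $\iota=\mathrm{id}$ in setting (B). Let $v$ be a vertex of a rational triangulation of $L$, and put $p=\iota(v)$. Suppose that $f$ is greatest in $U_p$.

Every loop family at $p$ can be deformed into $\iota(L)$. By Lemma 5 it is then homotopic to some $\iota\circ\tau\circ e$ with $\iota\circ\tau\in U_p$. Since $\iota\circ\tau=f\circ\delta$ for a $\Sigma$-map $\delta$, the family is homotopic to $f\circ(\delta\circ e)$. So $f$ captures loops. By Lemma 4, $C$ is aspherical, and it is contractible if $\Sigma$ is tame. This contradicts the hypothesis.

(iii), (iv). It suffices to find a most general solution of each component $C$.

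If $C$ is closed and contractible, Lemma 2 gives a reproductive solution.

If $C$ is contractible and locally closed but not closed, we are in setting (A). The map
$$j(x)=\big(x,\ 1/d(x,\overline C\setminus C)\big)$$
is a semialgebraic homeomorphism of $C$ onto a closed subset of $\mathbb R^{n+1}$. Let $r$ retract $\mathbb R^{n+1}$ onto $j(C)$ as in Lemma 2(b). Every solution $\mu$ of $C$ equals $(j^{-1}\circ r)\circ(j\circ\mu)$, and both factors are $\Sigma$-maps. So $j^{-1}\circ r$ is most general.

Finally let $C$ be locally closed and aspherical, and $\Sigma=\Sigma_{\rm c}$. By (F1), $C$ is homeomorphic to an open subset of a finite complex. It is therefore a countable, locally finite, finite-dimensional complex, and so is its universal cover $\tilde C$. Such a complex embeds as a closed subset of some $\mathbb R^N$ [19, Section 3.2]. Since $\tilde C$ is a contractible absolute neighbourhood retract, it is an absolute retract [12]. Let $r:\mathbb R^N\to\tilde C$ be a retraction and $\pi:\tilde C\to C$ the covering map. Every continuous $\mu:\mathbb R^k\to C$ has a lift $\tilde\mu$ to $\tilde C$, and $\mu=(\pi\circ r)\circ\tilde\mu$. So $\pi\circ r$ is most general. □

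In particular, under (A) or (B) with $\Sigma$ tame, a closed set has a most general solution only if it has a reproductive one.

**Example 1.** Consider $\max(|x_1|,\dots,|x_n|)\approx1$, which is equivalent to a quantifier-free formula of linear real arithmetic. For $n=2$ this is the boundary of a square, as in [13]. It has type zero over every tame $\Sigma\supseteq\Sigma_{\rm lin}$, but it is unitary over $\Sigma_{\rm c}$. For $n=3$ the solution set is simply connected, so covering spaces give no obstruction. Nevertheless it has type zero over every continuous $\Sigma\supseteq\Sigma_{\rm lin}$. ■

### 4.3 Arbitrary continuous extensions of the ring signature

Theorem 1 assumes that $\max$ is available. The next result needs only the function symbols of real closed fields.

**Theorem 2.** *Let $X$ be a $3\times3$ matrix of unknowns. The equation $\det X\approx1$ has type zero over every continuous signature containing $0,1,+,-,\cdot$.*

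*Proof:* The solution set is $C=SL_3(\mathbb R)$. It deformation retracts onto $SO(3)$, which is covered by the $3$-sphere. So $C$ is connected and not aspherical.

Let $p$ be the identity matrix. Any $\sigma,\tau\in U_p$ are instances of the matrix product $\sigma(u)\tau(v)$. By Lemmas 1 and 4, it suffices to show that a greatest element $f$ of $U_p$ would capture loops.

For $i\ne j$, let $e_{ij}(z)$ be the identity matrix with an additional entry $z$ in position $(i,j)$. For a sequence $w$ of such positions put
$$P_w(z_1,\dots,z_\ell)=e_{i_1j_1}(z_1)\cdots e_{i_\ell j_\ell}(z_\ell).$$
Each $P_w$ lies in $U_p$, so it is an instance of $f$. It remains to show that every loop family factors continuously through some $P_w$. This is an elementary case of a theorem of Vaserstein [21], and we include the argument.

Let $O\subseteq C$ be the neighbourhood of $p$ on which all leading principal minors are positive. A matrix in $O$ is the product of a lower unitriangular, a diagonal and an upper unitriangular matrix, all depending continuously on it. Each unitriangular factor is a product of three matrices $e_{ij}$. The diagonal factor has the form $\mathrm{diag}(a,a^{-1},1)\,\mathrm{diag}(1,b,b^{-1})$. We have
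$$\mathrm{diag}(a,a^{-1},1)=\omega(a)\,\omega(-1),\qquad \omega(a)=e_{12}(a)e_{21}(-a^{-1})e_{12}(a),$$
and similarly for $b$. So there are a sequence $w_0$ and a continuous map $\zeta$ on $O$ with $A=P_{w_0}(\zeta(A))$ for all $A\in O$.

For a loop family $g$ at $p$ and an integer $M\ge1$,
$$g(k,t)=\prod_{j=1}^{M} g\big(k,\tfrac{(j-1)t}{M}\big)^{-1}\,g\big(k,\tfrac{jt}{M}\big).$$
By compactness, all $M$ factors lie in $O$ when $M$ is large. Hence $g$ factors continuously through $P_w$, where $w$ consists of $M$ copies of $w_0$. □

With if-then-else, construction (2) gives this equation the most general solution "$\mathsf{if}\ \det X\approx1\ \mathsf{then}\ X\ \mathsf{else}\ p$".

## 5 Case distinctions on the parameters only

Let $\phi(\bar x,\bar y)$ be a satisfiable formula over the ordered field of reals. Put
$$S_b=\{a\in\mathbb R^n\mid\phi(a,b)\},\qquad B=\{b\in\mathbb R^m\mid S_b\ne\emptyset\}.$$
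The set $B$ is defined by the solvability condition $\psi$ of [18]. Throughout this section $\Sigma=C(\mathcal R)$.

**Definition 2.** A *piecewise $\Sigma$-map* is a map $\mu:B\times\mathbb R^k\to\mathbb R^\ell$ such that, for some finite semialgebraic partition of $B$, its restriction to $Z\times\mathbb R^k$ is continuous and $\mathcal R$-definable for every piece $Z$. It is a *conditional solution* if $\mu(b,u)\in S_b$ for all $b,u$. We write $\mu\preceq\sigma$ if $\mu(b,u)=\sigma(b,\delta(b,u))$ for a piecewise $\Sigma$-map $\delta$. Types are defined as in Section 2.1.

These are exactly the maps given by terms built from the variables $u$, arbitrary semialgebraic functions of $\bar y$, the operations in $\Sigma$, and if-then-else with semialgebraic conditions on $\bar y$ alone. Such terms give piecewise $\Sigma$-maps because semialgebraic functions are piecewise continuous. Conversely, refine the partition into cells $Z$, with semialgebraic homeomorphisms $t_Z:Z\to\mathbb R^d$. On $Z$ we have $\mu(b,u)=g_Z(t_Z(b),u)$, where $g_Z(w,u)=\mu(t_Z^{-1}(w),u)$ is a $\Sigma$-map.

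By (F4), a conditional solution $\mu_0(b)$ without further variables always exists. So the particular solution in (2) is available, and only the test on the unknowns has been withdrawn.

**Theorem 3.** *Let $\Sigma=C(\mathcal R)$ with $\mathcal R$ o-minimal, or let $\Sigma=\Sigma_{\rm c}$. Call a set* good *if it is locally closed and contractible in the first case, and locally closed and aspherical in the second. Let $c(b)$ be the number of components of $S_b$, and $D=\{b\in B\mid c(b)\ge2\}$.*

*(i) If some $S_b$ has a component that is not good, problem (1) has type zero.*

*(ii) Otherwise the problem is unitary if $D=\emptyset$ and infinitary if $D$ is infinite. If $D$ is finite and nonempty, it is finitary, with a minimal complete set of $\prod_{b\in D}c(b)$ conditional solutions.*

*(iii) If $S_b$ is closed and contractible for all $b\in B$, there is a conditional solution $\sigma$ such that $\sigma(b,\cdot)$ is reproductive for every $b\in B$.*

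*Proof:* (i) Let $S_{b_0}$ have a component that is not good. By Theorem 1, some solution $\nu$ of $S_{b_0}$ is an instance of no maximal solution. Define $\mu(b,u)$ to be $\nu(u)$ for $b=b_0$ and $\mu_0(b)$ otherwise.

Let $\sigma$ be any conditional solution with $\mu\preceq\sigma$. Then $\nu\preceq\sigma(b_0,\cdot)$, so some solution $\tau$ of $S_{b_0}$ is strictly more general than $\sigma(b_0,\cdot)$. Define $\sigma'(b,u,v)$ to be $\tau(v)$ for $b=b_0$ and $\sigma(b,u)$ otherwise. Then $\sigma\preceq\sigma'$. Restriction to $b_0$ shows that $\sigma'\not\preceq\sigma$. So $\mu$ is an instance of no maximal conditional solution.

(ii) Take $B_i$, $F_i$ and $h_b$ from (F4). The components $F_{ij}$ of $F_i$ are good. By Theorem 1 each has a most general solution $\sigma_{ij}$. Adding dummy variables, we give them a common domain $\mathbb R^N$.

Call $\kappa$ a *selection* if it assigns to each $b\in B$ a component $\kappa(b)$ of $S_b$ in such a way that all the sets
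$$B_{ij}=\{b\in B_i\mid\kappa(b)=h_b(F_{ij})\}$$
are semialgebraic. A selection gives the conditional solution
$$\sigma_\kappa(b,u)=h_b(\sigma_{ij}(u))\qquad(b\in B_{ij}).$$
Different selections give incomparable conditional solutions.

We show that the $\sigma_\kappa$ form a complete set. Let $\mu$ be a conditional solution. Partition $B$ into cells $Z$, each contained in some $B_i$ and in one piece of $\mu$. For such a cell, the map
$$(w,u)\mapsto h_b^{-1}(\mu(b,u)),\qquad b=t_Z^{-1}(w),$$
is a $\Sigma$-map $\mathbb R^{d+k}\to F_i$. Its image lies in one component $F_{ij}$, so it equals $\sigma_{ij}\circ\delta_Z$ for a $\Sigma$-map $\delta_Z$. For $b\in Z$ put
$$\kappa(b)=h_b(F_{ij}),\qquad \delta(b,u)=\delta_Z(t_Z(b),u).$$
Then $\kappa$ is a selection, $\delta$ is a piecewise $\Sigma$-map, and $\mu(b,u)=\sigma_\kappa(b,\delta(b,u))$.

It remains to count selections. One exists, and changing a selection at finitely many points gives a selection. So their number is $\prod_{b\in D}c(b)$ if $D$ is finite, and is infinite otherwise.

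(iii) Let $r_i$ retract $\mathbb R^n$ onto $F_i$ as in Lemma 2(b), and put $\sigma(b,\cdot)=h_b\circ r_i\circ h_b^{-1}$ for $b\in B_i$. □

**Example 2.** Each of the following constraints is unitary when the test in (2) is allowed. With tests on the parameter only, Theorem 3 gives these types.

| Constraint | over $\Sigma_{\rm sa}$ | over $\Sigma_{\rm c}$ |
|---|---|---|
| $x_1^2+x_2^2\le y$ | unitary | unitary |
| $x^2\approx x\wedge xy\approx0$ | finitary | finitary |
| $x^2\approx y$ | infinitary | infinitary |
| $x_1^2+x_2^2\approx y$ | zero | unitary |
| $x_1^2+x_2^2+x_3^2\approx y$ | zero | zero |

■

**Example 3.** The criterion fails if solutions and instantiations must also be continuous in the parameters. For $xy\ge0$, every $S_b$ is a closed half-line or $\mathbb R$. A continuous semialgebraic solution $\sigma(y,u)$ vanishes at $y=0$. By Łojasiewicz's theorem [5, Theorem 2.6.6], $\sigma^M=y\,h$ for some $M\ge1$ and some continuous $h$. So $\mu(y)^M/y$ is bounded near $0$ for every instance $\mu(y)=\sigma(y,\delta(y))$ with $\delta$ continuous. The solution $y^{1/(2M+1)}$ is therefore not an instance of $\sigma$. ■

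## 6 Undecidability

We use the following consequence of a theorem of Novikov: no algorithm decides whether a given finite simplicial complex is contractible (see [20, Appendix]). Connectedness is decidable, so we may restrict to connected complexes.

For tame signatures, Theorem 1 turns this directly into undecidability. To treat all continuous signatures at once, we construct a polyhedron that is either contractible or not aspherical. It is the fat wedge used to define higher Whitehead products [15].

**Theorem 4.** *From a connected finite simplicial complex $K$ one can compute a satisfiable conjunction $\phi_K$ of literals over $\Sigma_{\rm lin}$, without parameters, such that the following hold for every continuous signature $\Sigma\supseteq\Sigma_{\rm lin}$.*

*(i) If $K$ is contractible, $\phi_K$ has a reproductive solution given by $\Sigma_{\rm lin}$-terms.*

*(ii) Otherwise $\phi_K$ has type zero over $\Sigma$.*

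*Hence, for each such $\Sigma$, the existence of a most general solution is undecidable. The same holds with a conjunction of polynomial literals in place of $\phi_K$.*

*Proof:* Realize $K$ in $\mathbb R^n$ with the unit vectors as vertices. It is defined by the conjunction $\theta(\bar x)$ of the literals
$$x_i\ge0,\qquad \sum_i x_i\approx1,\qquad \min_{i\in J}x_i\approx0\quad\text{for each non-face }J .$$
Put
$$\phi_K=\theta(\bar x)\wedge\theta(\bar x')\wedge\theta(\bar x'')\wedge\max(x_1,x_1',x_1'')\approx1 .$$
For the polynomial version, replace each minimum by a product, and the last literal by $(1-x_1)(1-x_1')(1-x_1'')\approx0$. If $v$ is the first vertex, both versions define the connected rational polyhedron
$$T=\{(a,b,c)\in K^3\mid v\in\{a,b,c\}\}.$$

(i) If $K$ is contractible, it strongly deformation retracts to $v$. Doing this in all three coordinates contracts $T$. Now apply Lemma 2(a).

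(ii) By Theorem 1(i), it suffices to show that $T$ is not aspherical. If $K$ is not aspherical, this holds because $K\times\{v\}\times\{v\}$ is a retract of $T$.

Suppose that $K$ is aspherical but not contractible. Its universal cover $\tilde K$ is contractible, and the fibre $G$ over $v$ has at least two points. A path $\ell:I\to\tilde K$ joining two distinct points of $G$ gives a nonzero class in $H_1(\tilde K,G;\mathbb Q)$.

Let $\tilde T$ be the preimage of $T$ in $\tilde K^3$. The pair $(\tilde K^3,\tilde T)$ is the product of three copies of $(\tilde K,G)$. By the Künneth formula, $[\ell]\times[\ell]\times[\ell]$ is nonzero in $H_3(\tilde K^3,\tilde T;\mathbb Q)$. Since $\tilde K^3$ is contractible, the boundary of this class is nonzero in $H_2(\tilde T;\mathbb Q)$.

That boundary is represented by the restriction of $\ell\times\ell\times\ell$ to the $2$-sphere $\partial I^3$. So this sphere is not null-homotopic in $\tilde T$. As $\tilde T$ covers $T$, we obtain $\pi_2(T)\ne0$. □

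## 7 Conclusion

We determined when the test on the unknowns in the construction of [18] can be avoided over the reals, with case distinctions on the parameters still allowed. For conjunctions of literals, the continuous functions of an o-minimal expansion of the real field suffice exactly when the nonempty solution sets are contractible. Arbitrary continuous functions suffice exactly when these sets are aspherical. Neither condition is decidable, and one determinant equation already defeats every continuous extension of the ring signature.

Two questions remain open. One is to classify parametric problems when case distinctions on the parameters are also forbidden; by Example 3, contractibility of the individual solution sets is then not enough. The other is to determine which aspherical solution sets have most general solutions over a given $C(\mathcal R)$ that is neither tame nor equal to $\Sigma_{\rm c}$.
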